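\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Coherence of Widely Separated MIMO Radar Data Without Eigenvalue Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sun, Hu, Mishra, and Petropulu on the coherence of the data matrix of a widely separated multiple-input-multiple-output (WS-MIMO) radar. Earlier arguments reduce coherence to the least eigenvalue of a Gram matrix and then estimate that eigenvalue. We dispense with both stages. We project a unit impulse onto the span of the target signatures and apply the triangle inequality at the largest coefficient of the projection. This one step yields both the Doppler bound and the delay bound with their original constants. The proof is self-contained and uses no auxiliary factorization, matrix inverse, or eigenvalue. Exact examples show that the Doppler bound is attained, and that the delay bound requires a positive denominator, a condition left implicit in the original statement.
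\end{abstract}

\section{Introduction}
\label{sec:intro}

A widely separated multiple-input-multiple-output (WS-MIMO) radar views its targets from many directions and processes all returns at a fusion center \cite{haimovich}. The resulting volume of data motivates sampling at reduced rates. When the targets are few, the samples form matrices of low rank, whose unobserved entries can be restored by \textit{matrix completion} (MC). The recovery guarantees for MC depend on the \textit{coherence} of the matrix, which measures how strongly its singular vectors concentrate on single coordinates \cite{candes}.

For colocated antennas, MC-based radar was developed in \cite{sunbajwa}, and its coherence was analyzed by Kalogerias and Petropulu \cite{kalogerias}. Sun, Hu, Mishra, and Petropulu \cite{sun} carried this analysis over to WS-MIMO radar. Their main result \cite[Theorem 4]{sun} bounds the coherence in terms of the Doppler separation of the targets and the autocorrelation of the waveform.

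We know of two routes to such bounds, and both pass through the least eigenvalue of the Gram matrix $\mathbf{A}^H\mathbf{A}$ of a factor $\mathbf{A}$ of the data. The first \cite{kalogerias,sun} builds the singular vectors from two QR decompositions and the singular value decomposition (SVD) of a core matrix. It then computes the traces of each Gram matrix and of its square, and invokes the inequality of Wolkowicz and Styan \cite{wolkowicz}. The second, shorter route can be assembled from work on Hankel matrix completion \cite{chenchi}, \cite[Lemma 1]{cai}. It verifies that $\mathbf{A}$ has full rank, identifies the singular vectors with $\mathbf{A}(\mathbf{A}^H\mathbf{A})^{-1/2}$ up to a unitary factor, and bounds the rows through the operator norm of $(\mathbf{A}^H\mathbf{A})^{-1}$. The spectral theorem converts this norm into an eigenvalue, to which Gershgorin's theorem \cite[Section 6.1]{horn} applies.

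In this paper, we show that the passage through eigenvalues is unnecessary. The triangle inequality that proves Gershgorin's theorem bounds the coherence directly if it is applied to the projection of an impulse in place of an eigenvector. The rank check, the formula for the singular vectors, the operator norm, and the spectral theorem then all drop out. Examining the largest coefficient is a classical device for diagonally dominant systems \cite{horn,varah}, and its use for bounding an orthogonal projection is familiar from spline approximation \cite{ciesielski,deboor}. Our contribution is the observation that it suffices for both bounds of \cite{sun}.

Section~\ref{sec:sysmod} recalls the signal model and the definition of coherence. Section~\ref{sec:perf} contains the theorem and its proof. Section~\ref{sec:num} works out two examples, and Section~\ref{sec:summ} concludes.

We write vectors and matrices in bold lowercase and bold uppercase, respectively. The $t$-th entry of $\mathbf{a}$ is $a(t)$, the $t$-th row of $\mathbf{W}$ is $\mathbf{W}^{(t)}$, and $\mathbf{e}_t$ is the $t$-th standard basis vector. The symbols $(\cdot)^*$, $(\cdot)^T$, and $(\cdot)^H$ stand for the conjugate, transpose, and conjugate transpose. The norm $\|\cdot\|$ is Euclidean, $\mathrm{j}=\sqrt{-1}$, and $g(x)$ is the distance from $x$ to the nearest integer.

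\section{System Model}
\label{sec:sysmod}
We use the model of \cite{sun}. Every transmit-receive pair $(m,n)$ has its own data matrix $\mathbf{Z}_{mn}$, so we fix one pair and omit these subscripts.

\subsection{Operating Conditions}
The transmitter sends $Q$ pulses at intervals of $T_{\rm PRI}$. Each pulse has samples $s(1),\dots,s(N)$, and we set $s(t)=0$ for all other integers $t$. There are $K$ targets, and the following conditions hold.
\begin{description}
\item[\textbf{C1}] ``Constant parameters'': Over the $Q$ pulses, target $k$ has a fixed Doppler frequency $f^{(k)}$, integer delay $L^{(k)}$, and reflectivity $\beta^{(k)}$. Under the Swerling I model, $\beta^{(k)}\ne0$ with probability $1$.
\item[\textbf{C2}] ``Complete echoes'': The receive window has $N+L^{(\max)}$ samples, and $0\le L^{(k)}\le L^{(\max)}$.
\item[\textbf{C3}] ``Unimodular waveform'': $|s(t)|=1$ for $1\le t\le N$.
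\end{description}

\subsection{Receive Data Matrix}
Put $n_1=Q$ and $n_2=N+L^{(\max)}$. Target $k$ has a Doppler signature $\mathbf{d}_k\in\mathbb{C}^{n_1}$ and a delay signature $\mathbf{h}_k\in\mathbb{C}^{n_2}$, with entries
\begin{align}
d_k(q)=e^{\mathrm{j}2\pi f^{(k)}(q-1)T_{\rm PRI}},\qquad h_k(t)=s\big(t-L^{(k)}\big).
\end{align}
The noise-free data matrix, written as $\mathbf{D}\boldsymbol{\Lambda}\boldsymbol{\Gamma}$ in \cite{sun}, is
\begin{align}
\mathbf{Z}=\sum_{k=1}^K\beta^{(k)}\mathbf{d}_k\mathbf{h}_k^T\in\mathbb{C}^{n_1\times n_2}.\label{eq:Z}
\end{align}

\subsection{Coherence Conditions for Matrix Completion}
Let $\mathbf{Z}=\mathbf{U}\boldsymbol{\Sigma}\mathbf{V}^H$ be a compact SVD. The columns of $\mathbf{U}$ and $\mathbf{V}$ are orthonormal bases of $U=\operatorname{range}(\mathbf{Z})$ and $V=\operatorname{range}(\mathbf{Z}^H)$. As in \cite{sun}, the coherences are
\begin{align}
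\mu(U)=\frac{n_1}{K}\max_q\big\|\mathbf{U}^{(q)}\big\|^2,\quad
\mu(V)=\frac{n_2}{K}\max_t\big\|\mathbf{V}^{(t)}\big\|^2.\label{eq:mu}
\end{align}
The recovery guarantees of \cite{candes} are expressed through parameters $\mu_0$ and $\mu_1$ that satisfy two conditions.
\begin{description}
\item[\textbf{A0}] $\mu(U)\le\mu_0$ and $\mu(V)\le\mu_0$.
\item[\textbf{A1}] Every entry of $\mathbf{U}\mathbf{V}^H$ has modulus at most $\mu_1\sqrt{K/(n_1n_2)}$.
\end{description}

\section{Performance Analysis}
\label{sec:perf}
Both coherence bounds come from the following lemma.

\begin{lemma}\label{lem}
Let $\mathbf{a}_1,\dots,\mathbf{a}_K$ have entries of modulus at most $1$, and suppose that
\begin{align}
\|\mathbf{a}_i\|^2-\sum_{k:\,k\ne i}|\mathbf{a}_i^H\mathbf{a}_k|\ge\Delta>0\quad\text{for all } i.\label{eq:margin}
\end{align}
If $\mathbf{W}$ has orthonormal columns lying in the span of the $\mathbf{a}_k$, then $\|\mathbf{W}^{(t)}\|^2\le K/\Delta$ for every $t$.
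\end{lemma}
\begin{IEEEproof}
Let $\mathbf{p}=\sum_kc_k\mathbf{a}_k$ be the orthogonal projection of $\mathbf{e}_t$ onto the span, so that $\mathbf{x}^H\mathbf{e}_t=\mathbf{x}^H\mathbf{p}$ for every $\mathbf{x}$ in the span. Choose $i$ with $|c_i|$ largest. Taking $\mathbf{x}=\mathbf{a}_i$ gives
\begin{align}
1\ge|\mathbf{a}_i^H\mathbf{p}|
\ge|c_i|\,\|\mathbf{a}_i\|^2-\sum_{k:\,k\ne i}|c_k|\,|\mathbf{a}_i^H\mathbf{a}_k|
\ge\Delta|c_i|.\label{eq:key}
\end{align}
Taking for $\mathbf{x}$ the columns of $\mathbf{W}$, and then $\mathbf{p}$ itself, gives
\begin{align}
\|\mathbf{W}^{(t)}\|^2=\|\mathbf{W}^H\mathbf{p}\|^2\le\|\mathbf{p}\|^2=|p(t)|\le K|c_i|,\label{eq:row}
\end{align}
which is at most $K/\Delta$ by \eqref{eq:key}.
\end{IEEEproof}

We now turn to \cite[Theorem 4]{sun}. Its delay bound is meaningful only when the denominator is positive, which the original proof uses without comment. We make this explicit, and Section~\ref{sec:sign} shows that it cannot be omitted.

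\begin{theorem}\label{thm}
(Coherence of $\mathbf{Z}$ \cite{sun}): In the model of Section~\ref{sec:sysmod}, define
\begin{align}
\xi&\triangleq\min_{i\ne k}g\big(T_{\rm PRI}|f^{(i)}-f^{(k)}|\big),\\
\beta_Q(\xi)&\triangleq\sup_{x\in[\xi,\frac12]}\frac{\sin^2(\pi Qx)}{\sin^2(\pi x)},
\end{align}
where the ratio equals $Q^2$ at $x=0$, and $\xi=\frac12$ if $K=1$. With $l_{ik}=L^{(i)}-L^{(k)}$, define also
\begin{align}
\gamma(l)\triangleq\sum_ts(t)s^*(t-l),\qquad
S\triangleq\sum_{i=1}^K\sum_{k:\,k\ne i}|\gamma(l_{ik})|^2.
\end{align}
If $K\sqrt{\beta_Q(\xi)}\le Q$, then
\begin{align}
\mu(U)\le\frac{Q}{Q-(K-1)\sqrt{\beta_Q(\xi)}}.\label{eq:U}
\end{align}
Moreover, whenever its denominator is positive, the bound
\begin{align}
\mu(V)\le\frac{N+L^{(\max)}}{N-\sqrt{K-1}\sqrt{S}}\label{eq:V}
\end{align}
holds. Conditions \textbf{A0} and \textbf{A1} are met with $\mu_0=\max\{\mu(U),\mu(V)\}$ and $\mu_1=\sqrt{K}\mu_0$.
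\end{theorem}

\begin{IEEEproof}
By \eqref{eq:Z}, the columns of $\mathbf{U}$ lie in the span of the $\mathbf{d}_k$, and those of $\mathbf{V}$ lie in the span of the $\mathbf{h}_k^*$. All entries of these signatures have modulus at most $1$.

\textit{1) Bound on $\mu(U)$}: We have $\|\mathbf{d}_i\|^2=Q$. For $k\ne i$, put $x=g(T_{\rm PRI}|f^{(i)}-f^{(k)}|)\in[\xi,\frac12]$. Summing a geometric series gives
\begin{align}
|\mathbf{d}_i^H\mathbf{d}_k|=\left|\frac{\sin(\pi Qx)}{\sin(\pi x)}\right|\le\sqrt{\beta_Q(\xi)}.
\end{align}
Lemma~\ref{lem} with $\Delta=Q-(K-1)\sqrt{\beta_Q(\xi)}\ge Q/K>0$ yields \eqref{eq:U}.

\textit{2) Bound on $\mu(V)$}: By \textbf{C2} and \textbf{C3}, $\|\mathbf{h}_i\|^2=N$ and $\mathbf{h}_i^H\mathbf{h}_k=\gamma(l_{ik})$. For each $i$, the Cauchy--Schwarz inequality gives
\begin{align}
\sum_{k:\,k\ne i}|\gamma(l_{ik})|\le\sqrt{K-1}\sqrt{S}.\label{eq:cs}
\end{align}
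Lemma~\ref{lem} for the $\mathbf{h}_k^*$, with $\Delta=N-\sqrt{K-1}\sqrt S$, yields \eqref{eq:V}.

\textit{3) Conditions \textbf{A0} and \textbf{A1}}: The first holds by the choice of $\mu_0$. As observed in \cite{candes}, the second follows from
\begin{align}
\big|[\mathbf{U}\mathbf{V}^H]_{q,t}\big|\le\|\mathbf{U}^{(q)}\|\,\|\mathbf{V}^{(t)}\|\le\frac{\mu_0K}{\sqrt{n_1n_2}},
\end{align}
whose right side equals $\mu_1\sqrt{K/(n_1n_2)}$.
\end{IEEEproof}

\textbf{Remarks:} The proof above does not depend on the following observations.

\textit{1) Rank and probability}: The argument holds for every realization of the target parameters, and hence with probability $1$, as asserted in \cite{sun}. The normalization in \eqref{eq:mu} is the usual one when $\mathbf{Z}$ has rank $K$. This is the case under the Doppler hypothesis when the delays are distinct, which is the setting of the proof in \cite{sun}. Indeed, the last two inequalities in \eqref{eq:key} hold for any linear combination $\mathbf{p}$, and $\mathbf{p}=\mathbf{0}$ shows that the $\mathbf{d}_k$ are independent. The $\mathbf{h}_k$ are independent because their first nonzero entries occupy different positions, and the $\beta^{(k)}$ are almost surely nonzero. Since $\gamma(0)=N$, a positive denominator in \eqref{eq:V} already forces distinct delays.

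\textit{2) A sharper delay bound}: Omitting the step \eqref{eq:cs} gives
\begin{align}
\mu(V)\le\frac{N+L^{(\max)}}{N-\max_i\sum_{k:\,k\ne i}|\gamma(l_{ik})|}
\end{align}
whenever this denominator is positive. Because $|\gamma(l_{ik})|=|\gamma(l_{ki})|$, the subtracted term is at most $\sqrt{(K-1)S/2}$, so this improves \eqref{eq:V} when $S>0$. The Gershgorin route of Section~\ref{sec:intro} leads to the same constant. For $S=0$ we recover the bound $\mu(V)\le1+L^{(\max)}/N$ of \cite{sun} for ideal waveforms.

\textit{3) The exact trace constant}: The proof in \cite{sun} uses $K(N^2+S)$ for the trace of the squared delay Gram matrix, whose exact value is $KN^2+S$. With the exact value, the method of \cite{wolkowicz} would improve the denominator in \eqref{eq:V} to $\Delta'=N-\sqrt{(1-1/K)S}$, provided $\Delta'>0$. This refinement is not claimed in \cite{sun}, but it also follows from the projection $\mathbf{p}=\sum_kc_k\mathbf{h}_k^*$. By Cauchy--Schwarz and $\sum_k|c_k|^4\ge\|\mathbf{c}\|^4/K$,
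\begin{align}
\|\mathbf{p}\|^2\ge N\|\mathbf{c}\|^2-\sqrt{S}\Big(\|\mathbf{c}\|^4-\sum_k|c_k|^4\Big)^{1/2}\ge\Delta'\|\mathbf{c}\|^2.
\end{align}
Hence $\|\mathbf{p}\|^4=|p(t)|^2\le K\|\mathbf{c}\|^2\le K\|\mathbf{p}\|^2/\Delta'$, and so $\|\mathbf{V}^{(t)}\|^2\le\|\mathbf{p}\|^2\le K/\Delta'$.

\section{Numerical Examples}
\label{sec:num}
Both examples are computed exactly. In each, the delays are distinct and the reflectivities are nonzero.

\subsection{Equality in the Doppler Bound}
Let $K,M\ge2$ be integers, and take $Q=MK-1$ and $f^{(k)}T_{\rm PRI}=(k-1)/K$. For $i\ne k$, the product $\mathbf{d}_i^H\mathbf{d}_k$ is a vanishing sum of $MK$ roots of unity with one term removed, so it has modulus $1$. Thus \eqref{eq:margin} holds with $\Delta=Q-(K-1)=K(M-1)$.

The space $U$ consists of all $K$-periodic vectors of length $Q$. The normalized indicators of the residue classes modulo $K$ form an orthonormal basis of it, and the smallest class has $M-1$ elements. The largest squared row norm is therefore $1/(M-1)=K/\Delta$, so Lemma~\ref{lem} is sharp for every such $K$. For $K=2$ we have $\xi=\frac12$ and $\beta_Q(\xi)=1$, and both sides of \eqref{eq:U} equal $Q/(Q-1)$.

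\subsection{Sign of the Denominator in the Delay Bound}
\label{sec:sign}
Take $K=2$ and $Q=3$ in the preceding example, so that the Doppler hypothesis holds. Let the pulse be $(1,1,1,1)$, with delays $0$ and $1$ and $L^{(\max)}=1$. Then $\gamma(\pm1)=3$ and $S=18$. The denominator in \eqref{eq:V} is $4-\sqrt{18}<0$, whereas $\mu(V)\ge1$. The Doppler hypothesis alone therefore does not imply \eqref{eq:V}, and the bound must be read with a positive denominator.

\section{Summary}
\label{sec:summ}
We proved the WS-MIMO coherence theorem of \cite{sun} from one estimate on the projection of an impulse. The estimate uses only that the target signatures have bounded entries and that the energy of each exceeds its total correlation with the others. It therefore covers the Doppler and delay subspaces together, with no spectral information about either Gram matrix.

\end{document}
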